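# The Exact Price of Black-Box Agnosticism in Hybrid Interpretable Models: Limits, Paradigms, and Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

A hybrid interpretable model lets a rule list classify a fraction $\psi$ of the inputs and hands the rest to a black box. The usual training methods are *agnostic*: they reach the black box only through its weighted `fit` routine. We determine how close any such method can come to training both parts jointly. First, we characterize the best worst-case guarantee by a variational formula, which is exact for all $\psi\ge 1/2$, and for every other $\psi$ at small error levels. A single call to `fit` attains it, and improving on it takes a number of calls exponential in the number of rules. If the jointly optimal model has error at most $a$, the guarantee is $(2/\sqrt{\mathrm e}+o(1))\sqrt{a(1-\psi)}$ as $a\to0$. Secondly, we show that a randomized form of the Pre-Black-Box paradigm is optimal, and that it must use a longer rule list than the model it competes with. We give an explicit algorithm that attains the sharp constant and certifies a lower bound on the joint optimum. Thirdly, we show that deploying $T$ fitted black boxes changes the optimal guarantee to $(1+o(1))\,a^{T/(T+1)}(1-\psi)^{1/(T+1)}$, attained with $T$ calls.

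## 1 Introduction

When automated decisions affect people, one would like as many of them as possible to come from a model that can be read and checked. Hybrid interpretable models make this goal quantitative (Wang, 2019; Pan et al., 2020; Wang and Lin, 2021). A few rules classify the inputs they capture, a black box classifies the others, and the captured fraction is the *transparency* of the system.

The best rules depend on where the black box errs, and the best black box depends on what the rules leave to it. Ferry, Laberge and Aïvodji (2023) classified training methods by how they break this circle. *Post-Black-Box* methods fit the black box first, and *Pre-Black-Box* methods fit the rules first. Both work with any black box that accepts sample weights. The authors left certifiably optimal *end-to-end* training as an open challenge, and expected it to be incompatible with this agnosticism. Is it incompatible? If so, how much accuracy does agnosticism cost, and which procedure loses the least?

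To our knowledge, no existing guarantee compares an agnostic method with the jointly optimal pair, short of fitting one black box per rule list. HybridCORELS (Ferry et al., 2023) is optimal for a fixed black box, or under the assumption of a perfect one. Frost et al. (2024) approximate the coverage and mistakes of the best decision list. Schwartz et al. (2026) bound the loss from converting a tree into a hybrid model around a fixed black box. Heile et al. (2026) alternate between fitting trees and refitting a reweighted black box, and prove stagewise improvement.

Neighboring fields do not settle the question either. In learning to defer, joint training uses surrogate losses over both models (Mozannar and Sontag, 2020), and staged training is known to be suboptimal (Charusaie et al., 2022). Multi-group algorithms that avoid enumerating the groups rely on an oracle that optimizes jointly over a region and a model (Globus-Harris et al., 2022; Deng et al., 2024).

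We answer the three questions with matching upper and lower bounds. Our contributions are the following.

- We find the minimax error of agnostic training. One call to `fit` attains it, and subexponentially many adaptive calls cannot improve it (Theorem 1).
- We show that it obeys a square-root law with constant $2/\sqrt{\mathrm e}$ (Theorem 2). In particular, even a constant-factor approximation of the joint optimum takes exponentially many calls.
- We show that agnostic training must spend extra rules. With only twice the rules of a *perfect* hybrid model, the error can remain about $(1-\psi)/6$ (Theorem 3).
- We give an explicit method, OneFit, that attains the sharp constant and returns a certificate (Theorem 4).
- We find the optimal exponent and leading constant when any fixed number of fitted black boxes may be combined (Theorem 5).

Several of our tools are borrowed. Covering a random scenario with independent copies of itself is the idea of boosted sampling (Gupta et al., 2004). Hiding a planted solution behind symmetric answers is a familiar route to oracle lower bounds (Feige et al., 2011). OneFit uses the iteration of Frank and Wolfe (1956). Our ensemble combines a cascade (Viola and Jones, 2001) with the squared-error refinement argument of multicalibration (Hébert-Johnson et al., 2018).

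## 2 Black-Box Agnosticism: a Minimax Analysis

We first formalize agnostic training. We then state its exact price and evaluate it at small error levels.

### 2.1 Definitions

Let $\mathcal X$ be finite and let $\mathcal D$ be a distribution on $\mathcal X\times\{0,1\}$, for instance the empirical distribution of a training set. Let $\Upsilon$ be a family of subsets of $\mathcal X$, called antecedents.

A *rule list* $r$ is a sequence of $|r|$ rules $A\to q$, with $A\in\Upsilon$ and $q\in\{0,1\}$. It captures the union $\Omega_r$ of its antecedents. On $\Omega_r$, the value $r(x)$ is the label of the first rule that applies. Elsewhere $r(x)=\bot$. The transparency of $r$ is $\Pr[x\in\Omega_r]$.

For a black box $h$ in a class $\mathcal H$ of binary classifiers, the hybrid model $(r,h)$ has error $\mathcal L(r,h)=\mathcal L_s(r)+\mathcal L_c(r,h)$, where

$$\mathcal L_s(r)=\Pr[x\in\Omega_r,\ r(x)\ne y],\qquad \mathcal L_c(r,h)=\Pr[x\notin\Omega_r,\ h(x)\ne y].$$

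Fix a length $k$ and a level $\psi\in(0,1)$. Let $\mathcal R$ be the set of lists with at most $k$ rules and transparency at least $\psi$, and assume that it is nonempty. The end-to-end optimum of this *task* is

$$\mathrm{OPT}=\min_{r\in\mathcal R,\ h\in\mathcal H}\mathcal L(r,h).$$

An **agnostic algorithm** knows $\mathcal D,\Upsilon,k,\psi$ and may use randomness and unlimited computation. Its only access to $\mathcal H$ is the routine $\mathtt{fit}(w)$, which returns a minimizer over $\mathcal H$ of

$$\mathcal L^w(h)=\mathbb E\big[w(x,y)\,\mathbb 1[h(x)\ne y]\big].$$

Ties are broken by a fixed order on $\mathcal H$, which is part of the task. The algorithm can evaluate returned classifiers anywhere. It outputs one of them, together with a list of transparency at least $\psi$, possibly longer than $k$.

Our algorithms use only weights in $[0,1]$. Our lower bounds hold even if `fit` accepts every objective of the form $\sum_x\mathrm{cost}(x,h(x))$, which covers relabeling and synthetic examples. In all our hard tasks, the always-true antecedent and both constant classifiers are available.

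### 2.2 One Fit Is Minimax Optimal

A *profile* is a finitely supported random pair $(s,c)\in[0,1]\times\{0,1\}$. For integers $i,j\ge0$, put

$$g_i=\mathbb E[c\,s(1-s)^i],\qquad b_i=\mathbb E[(1-c)\,s(1-s)^i],\qquad f(j)=\sum_{i=0}^{j-1}\min\{g_i,b_i\}+g_j+b_j .$$

Think of $s$ as the chance that a random list captures an example, and of $c$ as recording whether the list is then right. The sum in $f(j)$ is the error from stacking $j$ independent lists, flipping the labels of a list when this helps. The term $g_j+b_j$ is the mass that the stack misses but a fresh list captures. If the fresh list is the optimal one, its partner black box may be wrong on all of that mass.

Define

$$\Phi(a,\psi)=\sup\Big\{\inf_{j\ge1}f(j)\ :\ \text{profiles with }\mathbb E[s]\ge\psi\text{ and }b_0\le a\Big\}.$$

Since $\sum_i(g_i+b_i)=\Pr[s>0]\le1$, letting $j\to\infty$ shows that $\Phi\le1/2$.

**Theorem 1.** *Let $a\ge0$, $\psi\in(0,1)$ and $\delta\in(0,1]$ be known to the algorithm.*

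*(i) There is a deterministic agnostic algorithm that calls* `fit` *once and returns $(\hat r,\hat h)$ with $|\hat r|\le\lceil1/\delta\rceil k$ and*

$$\mathcal L(\hat r,\hat h)\le\mathcal L_c(r^\star,h^\star)+\Phi(a,\psi)+\delta$$

*for every $h^\star\in\mathcal H$ and every $r^\star\in\mathcal R$ with $\mathcal L_s(r^\star)\le a$.*

*(ii) Let $k\ge4/\delta$. For every agnostic algorithm making at most $Q$ calls, there is a task containing such a pair with $\mathcal L_c(r^\star,h^\star)=0$, on which the output satisfies*

$$\mathcal L(\hat r,\hat h)\ge\min\{\psi,\Phi(a,\psi)\}-\delta$$

*with probability at least $1-Q\exp(-\delta^4k/72)$. For fixed $a,\psi,\delta$, the sizes $|\mathcal X|$, $|\Upsilon|$ and $\log|\mathcal H|$ are all $O(k)$.*

*Proof.* See Appendices A and B. ∎

The two bounds match whenever $\Phi\le\psi$, and so for every $a$ when $\psi\ge1/2$. An exponential budget does remove the obstruction, since fitting one black box per list finds $\mathrm{OPT}$ with at most $(2|\Upsilon|+1)^k$ calls.

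### 2.3 A Square-Root Law

**Theorem 2.** *For all $a\ge0$ and $\psi\in(0,1)$, we have $\Phi(a,\psi)\le2\sqrt{a(1-\psi)/\mathrm e}+2a$. For fixed $\psi$, as $a\to0$,*

$$\Phi(a,\psi)=\Big(\frac{2}{\sqrt{\mathrm e}}+o(1)\Big)\sqrt{a(1-\psi)}.$$

*Proof.* See Appendix C. ∎

Consider the tasks with $\mathrm{OPT}\le a$, and algorithms that make $\exp(o(k))$ calls. For small $a$, Theorem 1 places the best worst-case error between $\Phi$ and $\Phi+a$. It is therefore asymptotic to $1.213\ldots$ times the geometric mean of $a$ and the opaque fraction $1-\psi$.

These statements have limits. They are worst-case results, and the hard classes are artificial and use features that no antecedent tests. Repeated fitting may well help on a particular dataset. We count calls to the black box, while the rule-list subproblems remain hard in general. Finally, the upper bounds are informative mainly when the optimal rules are accurate or the transparency is high.

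### 2.4 Takeaways

1. End-to-end optimality and agnosticism are incompatible below exponential cost.
2. The price depends on the error of the optimal *rules* and on the transparency. The error of the optimal black box passes through with coefficient one.
3. Weights computed before seeing any black box are already optimal in the worst case.

## 3 Learning Hybrid Models: the Taxonomy Revisited

We now compare the three paradigms of Ferry et al. (2023) with this benchmark. In the examples we take $\psi\ge1/2$.

### 3.1 The Post-Black-Box Paradigm

Fitting the black box first can fail even when $\mathrm{OPT}=0$. Let $\Upsilon=\{A,\mathcal X\}$, where $A$ has mass $\psi$ and label 1, and let the labels outside $A$ be deterministic and balanced. Let $\mathcal H$ consist of the constants and a classifier $h^\star$ that is wrong exactly on $A$.

The model $(A\to1,\,h^\star)$ is perfect. However, an unweighted fit returns the constant 1, and every hybrid model built around it has error at least $(1-\psi)/2$.

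### 3.2 The Pre-Black-Box Paradigm

The proof of Theorem 1(i) constructs a distribution over lists without calling `fit`. Drawing a list from it and fitting the black box on the uncaptured examples gives the same bound in expectation (Appendix A). A randomized Pre-Black-Box method is thus minimax optimal.

This method uses more rules than $r^\star$, and it has to. Write

$$\gamma_J=\max_{0\le s\le1}s(1-s)^{J-1}=\frac1J\Big(1-\frac1J\Big)^{J-1}.$$

Then $\gamma_1=1$, and $\frac1{\mathrm eJ}\le\gamma_J\le\frac1{\mathrm e(J-1)}$ for $J\ge2$.

**Theorem 3.** *Let $\psi\in(0,1)$, let $J\ge2$ be an integer with $J\psi\ge1$, and let $\delta\in(0,1]$ and $k\ge4/\delta$. For every agnostic algorithm that makes at most $Q$ calls and returns at most $Jk$ rules, there is a task with $\mathrm{OPT}=0$ on which its error is at least*

$$\frac{\gamma_J(1-\psi)}{1+2\gamma_J}-\delta$$

*with probability at least $1-Q\exp(-\delta^4k/72)$.*

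*Proof.* See Appendix B. ∎

On these tasks, labels are deterministic and some feasible list of $k$ rules makes no mistake. The sparsity penalty of HybridCORELS$_{\text{Pre}}$ therefore makes it return at most $k$ rules. Taking $J=2$ and $k$ large, its error can be at least $(1-\psi)/6-\delta$.

### 3.3 The End-to-End Approach

Theorem 1(ii) covers alternating minimization, local search with refitting, and branch-and-bound with a fit at each node. To beat $\Phi$ on every task at subexponential cost, a method that deploys one black box must use more about $\mathcal H$ than its training routine.

## 4 OneFit: Learning Certified Hybrid Models with One Call

The algorithm behind Theorem 1 solves a large zero-sum game. We now give an explicit method with the same leading constant. It takes an integer $J\ge1$ and a tolerance $\eta\in(0,1]$.

**Objective.** For a distribution $\pi$ on $\mathcal R$, let $s(x)=\pi\{r:x\in\Omega_r\}$. OneFit approximately minimizes the convex function

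$$F(\pi)=J\,\mathbb E_{r\sim\pi}\mathcal L_s(r)+\frac{\mathbb E\,(1-s(x))^{J+1}}{J+1}.$$

It fits the black box with weights $w(x)=(1-s(x))^J$, the probability that $J$ independent lists all miss $x$. These graded weights replace the two-level specialization weights of Ferry et al. (2023).

Each iteration minimizes

$$K(r)=J\mathcal L_s(r)-\mathbb E\big[w\,\mathbb 1_{\Omega_r}\big]$$

over $\mathcal R$. Equivalently, it minimizes $\mathcal L_s(r)+\mathbb E[(w/J)\mathbb 1[x\notin\Omega_r]]$. This is the problem of HybridCORELS$_{\text{Post}}$, with a cap on length and with the numbers $w(x)/J$ in place of the black box's losses.

> **Algorithm 1 (OneFit).**
> 1. Let $\pi$ be the point mass on a minimizer of $\mathcal L_s$ over $\mathcal R$.
> 2. Compute $w$ and a minimizer $r'$ of $K$. If $\mathbb E_\pi K-K(r')>\eta$, replace $\pi$ by $(1-\eta/J)\pi+(\eta/J)\delta_{r'}$ and repeat this step.
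> 3. Let $\hat h=\mathtt{fit}(w)$.
> 4. Choose $r_1,\dots,r_J$ in turn from the support of $\pi$. Each choice minimizes the expected error of the concatenation followed by $\hat h$, when the lists not yet chosen are drawn independently from $\pi$.
> 5. Return the concatenation $\hat r$, the classifier $\hat h$, and the number $\mathrm{LB}=(\mathcal L^w(\hat h)+K(r'))/J$.

**Objective lower bound.** The number $\mathrm{LB}$ is a lower bound on the error of every pair in $\mathcal R\times\mathcal H$, including pairs whose black box was never fitted.

**Theorem 4.** *OneFit solves at most $2/\eta^2+2$ rule-list problems and calls* `fit` *once. Its output has transparency at least $\psi$ and at most $Jk$ rules. We have $\mathrm{LB}\le\mathrm{OPT}$, and for all $(r^\star,h^\star)\in\mathcal R\times\mathcal H$,*

$$\mathcal L(\hat r,\hat h)\ \le\ J\cdot\mathrm{LB}+\gamma_J(1-\psi)+\eta\ \le\ J\mathcal L_s(r^\star)+\mathcal L_c(r^\star,h^\star)+\gamma_J(1-\psi)+\eta .$$

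*Proof.* See Appendix D. ∎

By Theorem 3, the term $\gamma_J(1-\psi)$ is optimal for lists of this length, up to a factor $1+O(1/J)$. For $a>0$, the choice $J=1+\lceil\sqrt{(1-\psi)/(\mathrm ea)}\,\rceil$ gives

$$Ja+\gamma_J(1-\psi)\le Ja+\frac{1-\psi}{\mathrm e(J-1)}\le2\sqrt{a(1-\psi)/\mathrm e}+2a. \tag{1}$$

OneFit therefore attains the constant of Theorem 2. If no bound $a$ on $\mathcal L_s(r^\star)$ is known, one can try every $J\le1+\lceil\eta^{-1/2}\rceil$, at one call each, and keep the best model. This covers $a=\max\{\mathcal L_s(r^\star),\eta\}$.

If `fit` is only within $\varepsilon$ of optimal, the final error bound grows by $\varepsilon$ and the certificate becomes $\mathrm{LB}-\varepsilon/J$. The proof also applies to any finite family of partial classifiers in place of rule lists, such as the defer trees of Heile et al. (2026).

## 5 Ensembles: Deploying Several Black Boxes

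An ensemble of black boxes is again a black box, so one may hope to evade Theorem 1 by deploying several fitted models. Call a predictor a **$T$-ensemble** if it is an arbitrary function of the truth values of the antecedents and the predictions of $T$ classifiers returned by `fit`. Already for $T=1$, this includes every tree or sequence of trees that splits on antecedents and defers to a fitted model. In this section, agnostic algorithms may output $T$-ensembles.

**Theorem 5.** *Let $T\ge1$.*

*(i) For every $\lambda\in(0,1]$ and $\eta>0$, there is a deterministic agnostic algorithm that makes $T$ calls and returns a $T$-ensemble with error at most*

$$B^{T/(T+1)}(1-\psi)^{1/(T+1)}+TB/\lambda+\mathrm{OPT},\qquad B=(1+\lambda)\mathrm{OPT}+3\eta.$$

*It consists of a list in $\mathcal R$, followed by an opaque part that consults the $T$ classifiers and at most $T/(4\eta^2)$ further lists from $\mathcal R$.*

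*(ii) Let $a>0$ and suppose that $N=\lfloor((1-\psi)/a)^{1/(T+1)}\rfloor\ge2$. Let $\delta\in(0,1]$ and $k\ge2T/\delta$. For every agnostic algorithm that makes at most $Q$ calls and returns a $T$-ensemble, there is a task with $\mathrm{OPT}\le a$ on which its error is at least $(1-\delta)Na$ with probability at least $1-Q\exp(-\delta^2k/(8T^2N^2))$.*

*Proof.* See Appendix E. ∎

Take $\lambda=a^{1/(2T+2)}$ and $\eta=\lambda a$ in (i). For fixed $T$ and $\psi$, the two parts show that the best guarantee on tasks with $\mathrm{OPT}\le a$, using $\exp(o(k))$ calls, is

$$(1+o(1))\;a^{T/(T+1)}(1-\psi)^{1/(T+1)}\qquad(a\to0).$$

The guarantee is thus set by how many black boxes are *deployed*, however many more are trained. With one black box, arbitrary post-processing by the antecedents lowers the constant from $2/\sqrt{\mathrm e}$ to 1 and leaves the square root. A guarantee of $Ca$, for a constant $C\ge1$, requires $T+1\ge\log((1-\psi)/a)/\log(C+1)$.

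## 6 Conclusion

We determined what a hybrid model loses when its black box is reachable only through training. The loss follows a square-root law, a single suitably weighted fit achieves it, and extra rules are needed to do so. Each additional deployed black box improves the exponent by a known amount. It remains open whether the lower bounds occur for standard classes such as boosted trees, and we have not tested the graded weights of OneFit on real data.

## Appendix A. Proof of Theorem 1(i)

We use two elementary facts throughout. If $0\le w\le1$, then splitting the mistakes of $h^\star$ along $\Omega_{r^\star}$ gives

$$\mathcal L^w(\mathtt{fit}(w))\le\mathcal L^w(h^\star)\le\mathcal L_c(r^\star,h^\star)+\mathbb E\big[w\,\mathbb 1_{\Omega_{r^\star}}\big]. \tag{2}$$

Also, $(j+1)s(1-s)^j$ is a binomial probability, so every profile satisfies

$$g_j+b_j\le1/(j+1). \tag{3}$$

Let $n=\lceil1/\delta\rceil$ and $\mathcal R_a=\{r\in\mathcal R:\mathcal L_s(r)\le a\}$. If $\mathcal R_a$ is empty, there is nothing to prove. Let $\mathcal R^+$ be the finite set of lists with at most $nk$ rules and transparency at least $\psi$. Consider the game in which one player picks $r\in\mathcal R^+$, the other picks $r^\star\in\mathcal R_a$, and the first pays

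$$G(r,r^\star)=\mathcal L_s(r)+\Pr[x\in\Omega_{r^\star}\setminus\Omega_r].$$

**The value is at most $\Phi+\delta$.** Fix a distribution $\pi$ on $\mathcal R_a$. Draw $(x,y)\sim\mathcal D$ and put $s=\pi\{r:x\in\Omega_r\}$. Let $c=1$ with probability $\pi\{r:r(x)=y\}/s$, and let $c=1$ if $s=0$. This profile has $\mathbb E[s]\ge\psi$ and $b_0=\mathbb E_\pi\mathcal L_s\le a$.

For $1\le j\le n$, draw $r_0,\dots,r_{j-1},r^\star$ independently from $\pi$. The probability that $r_i$ is the first list to capture $x$ and is right equals $g_i$. The probability that it is first and wrong equals $b_i$.

Flip all labels of $r_i$ whenever $g_i<b_i$, and concatenate the $j$ lists. The result lies in $\mathcal R^+$, and its expected $\mathcal L_s$ is $\sum_{i<j}\min\{g_i,b_i\}$. The probability that it misses $x$ while $r^\star$ captures $x$ is $g_j+b_j$. Its expected payment is therefore $f(j)$.

For $j>n$, (3) gives $f(n)\le f(j)+\delta$. Hence some $r\in\mathcal R^+$ pays at most $\inf_{j\ge1}f(j)+\delta\le\Phi+\delta$ against $\pi$. By the minimax theorem for finite games, there is a distribution $P$ on $\mathcal R^+$ with

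$$\mathbb E_{r\sim P}\,G(r,r^\star)\le\Phi+\delta\qquad\text{for all }r^\star\in\mathcal R_a.$$

The game does not involve $\mathcal H$, so computing $P$ takes no call.

**The algorithm.** Put $w(x)=P\{r:x\notin\Omega_r\}$ and $\hat h=\mathtt{fit}(w)$. By (2),

$$\mathbb E_P\,\mathcal L(r,\hat h)=\mathbb E_P\,\mathcal L_s(r)+\mathcal L^w(\hat h)\le\mathcal L_c(r^\star,h^\star)+\mathbb E_P\,G(r,r^\star).$$

Return the list in the support of $P$ that minimizes $\mathcal L(\cdot,\hat h)$. ∎

For the randomized method of Section 3.2, draw $r\sim P$ and call `fit` with $w=\mathbb 1[x\notin\Omega_r]$. By (2), the error is at most $\mathcal L_c(r^\star,h^\star)+G(r,r^\star)$. Taking expectations gives the same bound.

## Appendix B. Proofs of Theorems 1(ii) and 3

We first show how to hide the right black box from `fit`. We then bound the error of the models that remain visible.

### B.1 Hiding the Optimal Black Box

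A *base problem* consists of a distribution on a finite set $\mathcal X_0$, a label function $y:\mathcal X_0\to\{0,1\}$, and sets $A_1,\dots,A_N\subseteq\mathcal X_0$. Let $L$ be a multiple of $N$ and let $m\in[k]$. Let $U$ be the set of words $\omega\in[N]^L$ in which every letter occurs $L/N$ times.

The input space is $\mathcal X=[k]\times\mathcal X_0\times U$. An example $(\ell,\xi,\omega)$ has independent coordinates. The *block* $\ell$ and the word $\omega$ are uniform, $\xi$ has the base distribution, and the label is $y(\xi)$. The antecedents are $\mathcal X$ and the sets $A_{\ell,i}=\{\ell\}\times A_i\times U$.

On a given block, a classifier

- *follows letter $i\in[N]$* if it is wrong exactly when $\xi\in A_i$;
- *follows position $p\in[L]$* if it is wrong exactly when $\xi\in A_{\omega_p}$.

A *decoy* follows a letter on each of at most $m$ blocks, called its *exceptional* blocks, and follows a position on each other block. Letters and positions may vary between blocks. Let $\mathcal H_0$ consist of all decoys and the two constants, in a fixed order.

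For $I\in[N]^k$, let $h_I$ follow letter $I_\ell$ on each block $\ell$. Let $r_I$ consist of the $k$ rules $A_{\ell,I_\ell}\to1$. Then $h_I$ is wrong exactly on $\Omega_{r_I}$, so $\mathcal L_c(r_I,h_I)=0$. Task $I$ has the class $\mathcal H_0\cup\{h_I\}$, with ties broken in favor of $\mathcal H_0$. This class has at most $(N+L)^k+3$ members.

**Lemma 6.** *For every agnostic algorithm making at most $Q$ calls, there is an $I$ such that, on task $I$, all calls return members of $\mathcal H_0$ with probability at least $1-Q\exp(-2m^2/(kN^2))$.*

*Proof.* Fix one objective $\sum_x\mathrm{cost}(x,h(x))$ and let $I$ be uniform. Let $W_\ell(i)$ be the cost incurred on block $\ell$ by following letter $i$. Let $\overline W_\ell$ be its mean over $i$, and put $\Delta_\ell=\overline W_\ell-\min_iW_\ell(i)$.

The cost at each point is an affine function of the indicator of an error. Since every word is balanced,

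$$\frac1L\sum_{p=1}^L\mathbb 1[\xi\in A_{\omega_p}]=\frac1N\sum_{i=1}^N\mathbb 1[\xi\in A_i]\qquad\text{for all }\xi,\omega.$$

The mean cost of following a position on block $\ell$ is therefore also $\overline W_\ell$.

Let $\tau$ be the $m$-th largest of the $\Delta_\ell$. Consider the decoy that follows the best letter on the $m$ blocks with largest $\Delta_\ell$, and the best position elsewhere. Its cost is at most

$$\sum_\ell\overline W_\ell-\sum_\ell(\Delta_\ell-\tau)_+-m\tau.$$

Put $X_\ell=\overline W_\ell-W_\ell(I_\ell)$. If $h_I$ is strictly better than all of $\mathcal H_0$, then

$$\sum_\ell\big(X_\ell-(\Delta_\ell-\tau)_+\big)>m\tau. \tag{4}$$

The $X_\ell$ are independent. Each takes $N$ equally likely values that sum to zero and are at most $\Delta_\ell$, so it lies in $[-(N-1)\Delta_\ell,\Delta_\ell]$.

Let $Y_\ell=X_\ell$ if $\Delta_\ell\le\tau$, and $Y_\ell=(\tau/\Delta_\ell)X_\ell$ otherwise. Since $X_\ell\le\Delta_\ell$, we have $X_\ell-(\Delta_\ell-\tau)_+\le Y_\ell$. Thus (4) implies $\sum_\ell Y_\ell>m\tau$.

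The $Y_\ell$ are independent and centered, and they lie in an interval of length $N\tau$. If $\tau=0$, they vanish and (4) is impossible. Otherwise, the inequality of Hoeffding (1963) bounds the probability of (4) by

$$\exp\!\Big(-\frac{2(m\tau)^2}{k(N\tau)^2}\Big)=\exp\!\Big(-\frac{2m^2}{kN^2}\Big).$$

Now fix the random bits of the algorithm and run it against $\mathcal H_0$ for at most $Q$ calls. Its input and its queries do not depend on $I$. Except with probability $Q\exp(-2m^2/(kN^2))$ over $I$, the classifier $h_I$ is strictly better on none of these queries. In that case, by induction on the calls, the run on task $I$ is identical. Averaging over the random bits yields a fixed $I$ as claimed. ∎

### B.2 From a Profile to a Task

Given a profile and $N\ge2$, define a base problem as follows. Let $\xi=(s,c,z)$, where, given $(s,c)$, the bits $z_1,\dots,z_N$ are independent Bernoulli$(s)$ variables. Let $y(\xi)=c$ and $A_i=\{z_i=1\}$, and take $L=N$. Every $r_I$ has transparency $\mathbb E[s]$ and satisfies $\mathcal L_s(r_I)=b_0$.

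**Lemma 7.** *Let $r$ be any list and let $h\in\mathcal H_0$.*

*(a) If $r$ uses the antecedent $\mathcal X$ or $h$ is constant, then the error of $(r,h)$ conditional on any block is at least*

$$\lim_{j\to\infty}f(j)+\min_{q\in\{0,1\}}\Pr[s=0,\ c=q].$$

*(b) Otherwise, the error conditional on a non-exceptional block $\ell$ is at least $f(j_\ell)-1/N$, where $j_\ell$ is the number of distinct antecedents $A_{\ell,i}$ in $r$.*

*Proof.* Fix a block. Delete from $r$ all rules of other blocks, all repeated antecedents, and everything after the first use of $\mathcal X$. This does not change the predictions on the block. There remain $j$ rules with distinct antecedents $A_{\ell,i}$, possibly followed by a constant label.

The $(i+1)$-th rule decides on mass $g_i$ with label 1 and on mass $b_i$ with label 0. The $j$ rules therefore contribute error at least $\sum_{i<j}\min\{g_i,b_i\}$.

In case (a), all other examples receive one common label. Those with label 1 have mass

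$$\mathbb E[c(1-s)^j]=\sum_{i\ge j}g_i+\Pr[s=0,\ c=1],$$

and the analogous identity holds for label 0. Since $\lim_j f(j)=\sum_{i\ge0}\min\{g_i,b_i\}$, the bound follows.

In case (b), $h$ follows a position $p$. The letter $\omega_p$ is uniform and independent of $\xi$. With probability $1-j/N$, it indexes none of the $j$ antecedents. Given this, the example is uncaptured and misclassified with probability $g_j+b_j$. Finally, $(j/N)(g_j+b_j)\le1/N$ by (3). ∎

For both theorems, take $N=\lceil2/\delta\rceil\le3/\delta$ and $m=\lfloor\delta k/2\rfloor\ge\delta k/4$. Then $2m^2/(kN^2)\ge\delta^4k/72$. By Lemma 6, it suffices to bound the error of the allowed outputs $(r,h)$ with $h\in\mathcal H_0$.

**Proof of Theorem 1(ii).** Let $V=\min\{\psi,\Phi\}\le1/2$. Choose a profile with $\mathbb E[s]\ge\psi$, $b_0\le a$ and $\inf_{j\ge1}f(j)\ge\Phi-\delta/4$. The pair $(r_I,h_I)$ has the required properties.

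Since $f(0)=\mathbb E[s]\ge\psi$, we have $f(j)\ge V-\delta/4$ for every $j\ge0$. By Lemma 7, at least $k-m$ blocks have error at least $V-3\delta/4$. The overall error is thus at least $V-3\delta/4-m/(2k)\ge V-\delta$. The base problem does not depend on $k$, which gives the size bounds. ∎

**Proof of Theorem 3.** Put

$$\zeta=\frac{\gamma_J(1-\psi)}{1+2\gamma_J},\qquad \mu=\frac{1-\psi-2\zeta}{1-1/J}.$$

Let $(s,c)$ equal $(0,0)$ and $(0,1)$ with probability $\zeta$ each, $(1/J,1)$ with probability $\mu$, and $(1,1)$ otherwise. This is a distribution, because $2\zeta+\mu\le(1-\psi)/(1-1/J)\le1$. It has $\mathbb E[s]=\psi$ and $b_0=0$, so $\mathrm{OPT}=0$.

In case (a) of Lemma 7, the error is at least $\zeta$.

In case (b), use $f(j)\ge\varphi(j):=(\mu/J)(1-1/J)^j$. The function $\varphi$ is convex, decreasing and at most 1, and $\varphi(J)=(1-\psi-2\zeta)\gamma_J=\zeta$. Since $\sum_\ell j_\ell\le Jk$, Jensen's inequality shows that the error is at least

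$$\frac1k\sum_{\ell=1}^k\varphi(j_\ell)-\frac mk-\frac1N\ \ge\ \zeta-\delta.\qquad∎$$

## Appendix C. Proof of Theorem 2

**Upper bound.** Every profile in the definition of $\Phi$ has $b_i\le a$ and $g_J+b_J\le\gamma_J\,\mathbb E[1-s]\le\gamma_J(1-\psi)$. Hence $f(J)\le Ja+\gamma_J(1-\psi)$. Apply (1), or let $J\to\infty$ if $a=0$.

**Lower bound.** Fix $\nu\in(0,1)$ and put

$$v=(1-\nu)(1-\psi),\qquad\rho=\sqrt{\mathrm ea/v},\qquad\tau=\frac a{\nu(1-\psi)}.$$

For small $a$, let $(s,c)$ equal $(1,1)$ with probability $\psi$, $(\rho,1)$ with probability $v$, and $(\tau,0)$ with probability $\nu(1-\psi)$. Then $\mathbb E[s]\ge\psi$, $b_i=a(1-\tau)^i$ and $g_i\ge v\rho(1-\rho)^i$.

Let $n=\lceil2/\rho\rceil$. As $a\to0$, both $n\tau$ and $n\rho^2$ tend to zero. So, uniformly in $i\le n$,

$$b_i=(1-o(1))\,a,\qquad g_i\ge(1-o(1))\,v\rho\,\mathrm e^{-\rho i}.$$

The last expression has order $\sqrt a$, so $\min\{g_i,b_i\}=b_i$ in this range. Using $v\rho=\mathrm ea/\rho$ and $t+\mathrm e^{1-t}\ge2$, we get, for $j\le n$,

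$$f(j)\ge(1-o(1))\frac a\rho\big(\rho j+\mathrm e^{1-\rho j}\big)\ge(1-o(1))\frac{2a}\rho.$$

For $j>n$, we have $f(j)\ge(1-o(1))na\ge(1-o(1))2a/\rho$ as well. Since $2a/\rho=2\sqrt{av/\mathrm e}$, letting $a\to0$ and then $\nu\to0$ completes the proof. ∎

## Appendix D. Proof of Theorem 4

**Termination.** Consider $t\mapsto F((1-t)\pi+t\delta_{r'})$ on $[0,1]$, and let $s_t$ be the capture probability under this mixture. The derivative at zero is $K(r')-\mathbb E_\pi K$. The second derivative is

$$J\,\mathbb E\big[(1-s_t)^{J-1}(\mathbb 1_{\Omega_{r'}}-s)^2\big]\le J.$$

Each update therefore lowers $F$ by at least $\eta^2/J-\eta^2/(2J)=\eta^2/(2J)$. The initial $\pi$ minimizes the first term of $F$, and the second term lies in $[0,1/(J+1)]$. So there are at most $2/\eta^2$ updates. The initialization and the last test account for two more rule-list problems.

**Certificate.** For every $(r^\star,h^\star)\in\mathcal R\times\mathcal H$, adding (2) to $K(r')\le K(r^\star)$ gives

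$$J\cdot\mathrm{LB}\le J\mathcal L_s(r^\star)+\mathcal L_c(r^\star,h^\star)\le J\mathcal L(r^\star,h^\star).$$

This proves $\mathrm{LB}\le\mathrm{OPT}$ and the second inequality of the theorem.

**Error.** A concatenation of $J$ lists from $\mathcal R$ has at most $Jk$ rules and transparency at least $\psi$. If the lists are drawn independently from $\pi$, its expected $\mathcal L_s$ is at most $J\,\mathbb E_\pi\mathcal L_s$, and it misses $x$ with probability $w(x)$. Step 4 never increases the conditional expectation of the error. Hence

$$\mathcal L(\hat r,\hat h)\le J\,\mathbb E_\pi\mathcal L_s+\mathcal L^w(\hat h)=\mathbb E_\pi K+\mathbb E[ws]+\mathcal L^w(\hat h)\le J\cdot\mathrm{LB}+\eta+\mathbb E[ws],$$

where the last step is the stopping rule. Finally,

$$\mathbb E[ws]=\mathbb E[s(1-s)^J]\le\gamma_J\,\mathbb E[1-s]\le\gamma_J(1-\psi).\qquad∎$$

## Appendix E. Proof of Theorem 5

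### E.1 Upper Bound

The algorithm maintains an *active set* $Z$ and a partition $\mathcal C$ of it. For $x\in Z$, let $p_{\mathcal C}(x)$ be the probability of label 1 given the cell of $x$. Let $\mathcal C\vee r$ be the refinement of $\mathcal C$ by the value $r(x)\in\{0,1,\bot\}$. Cells of probability zero receive label 0 and are dropped.

> **Algorithm 2.** Let $r_0$ minimize $\mathcal L_s$ over $\mathcal R$, and use it on $\Omega_{r_0}$. Start with $Z=\mathcal X\setminus\Omega_{r_0}$ and $\mathcal C=\{Z\}$. For $t=1,\dots,T$:
> 1. While some $r\in\mathcal R$ has $\mathbb E[\mathbb 1_Z(p_{\mathcal C\vee r}-p_{\mathcal C})^2]>\eta^2$, replace $\mathcal C$ by $\mathcal C\vee r$.
> 2. In each cell $C$, let $u_C\le v_C$ be the masses of the minority and majority labels, breaking ties arbitrarily. Give weight $\lambda$ to minority examples and $u_C/v_C$ to majority examples. Give weight 0 outside $Z$. Let $h_t=\mathtt{fit}(w)$.
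> 3. Wherever $h_t$ predicts the majority label of the cell, output that label and remove the point from $Z$ and from its cell.
>
> After round $T$, give each remaining cell its current majority label.

Each refinement lowers $\mathbb E[\mathbb 1_Z(y-p_{\mathcal C})^2]\in[0,1/4]$ by more than $\eta^2$, by the Pythagorean identity for conditional expectations. A round therefore uses at most $1/(4\eta^2)$ lists, and the output has the stated form.

**Each fit has weighted loss at most $B$.** Let $(r^\star,h^\star)$ attain $\mathrm{OPT}$. After step 1, write $p=p_{\mathcal C}$, $p'=p_{\mathcal C\vee r^\star}$ and $E=Z\cap\Omega_{r^\star}$. By Cauchy–Schwarz, $\mathbb E[\mathbb 1_Z|p'-p|]\le\eta$.

The set $E$ is a union of cells of $\mathcal C\vee r^\star$, and $r^\star$ is constant on each of them. Hence

$$\mathcal L_s(r^\star)\ge\mathbb E[\mathbb 1_E\min\{p',1-p'\}]\ge\mathbb E[\mathbb 1_E\min\{p,1-p\}]-\eta.$$

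The weights $w_0,w_1\in[0,1]$ of the two labels are constant on each cell of $\mathcal C$, and they satisfy $pw_1+(1-p)w_0=(1+\lambda)\min\{p,1-p\}$. So

$$\mathbb E[w\mathbb 1_E]=\mathbb E\big[\mathbb 1_E(p'w_1+(1-p')w_0)\big]\le(1+\lambda)\big(\mathcal L_s(r^\star)+\eta\big)+\eta.$$

By (2), $\mathcal L^w(h_t)\le B$.

Let $\alpha_C$ be the mass of minority examples removed from $C$ in step 3, and let $\beta_C$ be the mass of majority examples that stay. These are exactly the mistakes of $h_t$ in $C$, so

$$\sum_C\Big(\lambda\alpha_C+\frac{u_C}{v_C}\beta_C\Big)\le B. \tag{5}$$

The removed points thus contribute error at most $B/\lambda$ per round. The list $r_0$ contributes at most $\mathrm{OPT}$.

**The remaining points.** For $t\ge1$, let

$$\kappa_t(u,v)=\min\{u^tv,\ uv^t\}^{1/(t+1)}.$$

This function is symmetric and at least $\min\{u,v\}$. As a minimum of two weighted geometric means, it is concave and homogeneous of degree one, hence superadditive.

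Let $\Psi_t$ be the sum, over the cells left after round $t$, of $\kappa_t$ applied to the two label masses. Put $\Psi_0=1-\psi$. In round $t$, a cell $C$ is left with masses $u_C-\alpha_C$ and $\beta_C$. By Hölder's inequality and (5),

$$\Psi_t\le\sum_C\Big(\frac{u_C\beta_C}{v_C}\Big)^{\frac1{t+1}}\big(u_C^{t-1}v_C\big)^{\frac1{t+1}}\le B^{\frac1{t+1}}\Big(\sum_C\big(u_C^{t-1}v_C\big)^{\frac1t}\Big)^{\frac t{t+1}}.$$

For $t=1$, the last sum is $\sum_Cv_C\le\Psi_0$. For $t\ge2$, it equals $\sum_C\kappa_{t-1}(u_C,v_C)$. This is at most $\Psi_{t-1}$ by superadditivity, because step 1 only splits cells.

Thus $\Psi_t^{t+1}\le B\,\Psi_{t-1}^{t}$ for every $t$, and so $\Psi_T^{T+1}\le B^T(1-\psi)$. The final majority labels have error at most $\Psi_T$. Adding the three contributions proves (i). ∎

### E.2 Lower Bound

Let $\theta=Na/(1-\psi)$, so that $\theta\le N^{-T}$. We apply Appendix B.1 to the following base problem.

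- With probability $\psi$, the input is a single *easy* point, which has label 1 and belongs to every $A_i$.
- Otherwise, the input is a *hard* point $(z,y)$. Here $z$ is uniform in $[N]$ and, independently, the label $y$ is 0 with probability $\theta$. This point belongs to $A_z$ only.

Every $r_I$ has transparency at least $\psi$, and $\mathcal L(r_I,h_I)=(1-\psi)\theta/N=a$. So $\mathrm{OPT}\le a$.

Take $m=\lfloor\delta k/(2T)\rfloor\ge\delta k/(4T)$. By Lemma 6, there is a task on which, with the stated probability, the ensemble uses only members of $\mathcal H_0$. At least $k-Tm\ge(1-\delta/2)k$ blocks are then exceptional for none of its decoys.

Condition on such a block, on the example being hard, and on $z$. The truth values of all antecedents are now fixed. Constant classifiers carry no information, and decoys that follow the same position agree. The ensemble therefore sees only the vector

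$$O=\big(y\oplus\mathbb 1[\omega_{p_i}=z]\big)_{i=1}^t$$

for some distinct positions $p_1,\dots,p_t$ with $0\le t\le T$.

The joint law of $(y,O)$ depends only on $t,L,N,\theta$. As $L\to\infty$, the indicators converge in law to independent Bernoulli$(1/N)$ variables, independent of $y$. In the limit, every value $o$ satisfies

$$\frac{\Pr[O=o\mid y=0]}{\Pr[O=o\mid y=1]}\le(N-1)^T\le N^T-1\le\frac{1-\theta}\theta.$$

So always predicting 1 is Bayes optimal in the limit, with error $\theta$.

The Bayes error is continuous in the joint law. We can therefore fix $L$ in advance so that it is at least $(1-\delta/2)\theta$ for every $t\le T$. The overall error of the ensemble is then at least

$$(1-\delta/2)^2(1-\psi)\theta\ \ge\ (1-\delta)Na.\qquad∎$$
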